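# A sharp smoothness threshold for the convergence of multidirectional descent on Łojasiewicz functions in normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multidirectional descent methods in a normed space whose steps satisfy an angle condition. A step may come from a Wolfe search, or from an exact search that does not rise above the current level. For a $C^1$ function, all accumulation points are stationary. If near one of them the function is $C^r$, $r\ge2$, and has a Łojasiewicz exponent $\theta\le1-1/r$, we prove that the whole sequence converges and has finite length. This covers every bounded sequence for a real analytic function in finite dimension. The bound on $\theta$ is sharp: above it, steepest descent with exact search can diverge on a convex semialgebraic $C^r$ function of two variables. For analytic control-affine problems with linear growth, state costs bounded below and a positive quadratic control cost, we obtain an algorithm that uses only Euler discretizations and whose controls converge in $L_2$.

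AMS Subject Classification: 49M37, 65K10, 90C26.

## 1 INTRODUCTION

Gómez and Romero [10, Theorems 2 and 3] proved that multidirectional descent on a $C^1$ function bounded below, with exact or Wolfe search, has only stationary accumulation points. A recent result of the same kind is in [12]. These theorems do not say whether the iterates converge.

For analytic functions in finite dimension, Absil, Mahony and Andrews [1] proved convergence of bounded sequences whose decrease at each step is at least a multiple of $\|\nabla f(x_n)\|\,\|x_{n+1}-x_n\|$. The angle and Armijo conditions together give this inequality. Attouch, Bolte and Svaiter [3] treat all Kurdyka–Łojasiewicz functions, including the semialgebraic ones, and require a decrease of at least a multiple of $\|x_{n+1}-x_n\|^2$. An exact search imposes neither inequality, because it can take a long step for a small gain. Indeed, Bolte and Pauwels [4] interpolated infinitely many level sets to build convex $C^r$ functions on which steepest descent with exact search diverges. We know of no earlier result that decides the analytic or the semialgebraic case.

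We show that these two cases have opposite answers. We weaken the Armijo condition so that it also admits exact searches that stay below the current level. Theorem 2 extends [10, Theorem 3] to this larger class. It also gives convergence, finite length and rates when $f$ is $C^r$ with Łojasiewicz exponent $\theta\le1-1/r$ at an accumulation point. Theorem 3 shows that this bound is sharp for every $r\ge 2$. Proposition 1 shows that our two restrictions on the exact search of [10] are both needed.

The main new step is Lemma 4, which uses Markov's inequality to show that an Armijo condition eventually holds although it was never imposed. After that, the length and rate estimates follow [1] and [2]. When the objective is a norm, the property that exact steps satisfy an Armijo inequality is the property Γ of Ganichev and Kalton [9]. The idea of making the iterates circle a flat set of minimizers comes from [4].

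Section 3 treats a narrower class of control problems than [10, Theorem 5] and reaches a stronger conclusion. The algorithm never evaluates the continuous cost or gradient, and the whole sequence converges. Its refinement rule is of the type used by Polak and Pironneau [13, 14], whose results concern accumulation points. Scagliotti [15] used the Łojasiewicz–Simon inequality for the gradient flow of such problems without drift.

## 2 CONVERGENCE THEORY

Let $X$ be a real normed space, and let $f:X\to\mathbb R$ have a continuous Fréchet derivative $\nabla f:X\to X^*$. The problem is to minimize $f$ on $X$. For $x\in X$ and $d\ne0$ we write

$$T=\|d\|,\qquad s=-\frac{\langle\nabla f(x),d\rangle}{T},\qquad \delta=f(x)-f(x+d),$$

$$\omega=\max_{[x,x+d]}f-\min_{[x,x+d]}f .$$

These are the length, initial slope, decrease and oscillation of the step.

**Definition 1** *Let $\rho,\alpha\in(0,1]$, $\beta\in(0,1)$ and $\nabla f(x)\ne0$. A step $d\neq0$ is admissible at $x$ if*

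$$s\ge\rho\|\nabla f(x)\|,\tag{1}$$

$$\delta\ge\alpha\min\{sT,\omega\},\tag{2}$$

$$\langle\nabla f(x+d),d\rangle\ge-\beta sT.\tag{3}$$

Conditions (1) and (3) are the $\rho$- and $\beta$-conditions of [10]. Condition (2) is weaker than the Armijo condition $\delta\ge\alpha sT$ used there. Since $s>0$, we have $\omega>0$ and hence $\delta>0$.

**Definition 2** *An admissible algorithm stops at $x_n$ if $\nabla f(x_n)=0$. Otherwise it selects any finite number $p_n$ of directions, finds an admissible step $d_n$ in their span, and puts $x_{n+1}=x_n+d_n$. The constants $\rho,\alpha,\beta$ do not depend on $n$.*

The algorithm of [10, Theorem 3] is admissible. So are the following exact searches.

**Definition 3** *A step $d$ satisfying (1) is exact if $\langle\nabla f(x+d),d\rangle=0$ and*

$$f(x+d)\le f(x+td)\le f(x),\qquad 0\le t\le1 .$$

**Lemma 1** *An exact step is admissible for all $\alpha$ and $\beta$. If $v$ satisfies (1) at a nonstationary point $x$, each of the following steps is exact whenever it exists:*

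*i) Curry's step [6], namely $tv$, where $t$ is the first positive zero of $\langle\nabla f(x+tv),v\rangle$;*

*ii) a minimizer of $f(x+\cdot)$ on the line $\mathbb Rv$, if $f$ is convex;*

*iii) a minimizer of $f(x+\cdot)$ on*

$$W=\Big\{d\in Y:\ \langle\nabla f(x),d\rangle\le-\rho\|\nabla f(x)\|\|d\|,\ \ \max_{[x,x+d]}f\le f(x)\Big\},$$

*where $Y$ is any finite dimensional subspace containing $v$.*

**Proof.** An exact step has $\omega=\delta$, which gives (2), and (3) is clear. In cases i) and ii), the step is a positive multiple of $v$, the function is nonincreasing along it, and the final derivative is zero.

In case iii), $W$ contains the small positive multiples of $v$. A minimizer $d$ therefore has $f(x+d)<f(x)$, and so $td\in W$ for $0\le t\le1+\varepsilon$ with some $\varepsilon>0$. Thus $t=1$ is an interior minimizer of $f(x+td)$ on this interval. □

**Definition 4** *The function $f$ has Łojasiewicz exponent $\theta\in[1/2,1)$ at $x^*$ if, for some $c>0$ and all $x$ near $x^*$,*

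$$\|\nabla f(x)\|\ge c\,|f(x)-f(x^*)|^\theta.\tag{4}$$

If (4) holds for one exponent, it holds for every larger one.

**Theorem 1** *(Łojasiewicz, Simon): Let $X$ be a Hilbert space, and let $f$ be real analytic near a stationary point $x^*$. If the Hessian at $x^*$ is a Fredholm operator, in particular if $\dim X<\infty$, then (4) holds for some $\theta\in[1/2,1)$.*

See [11, 16], and [8, Theorem 1] for this form.

**Lemma 2** *Let $d$ be admissible at $x$, and let $\ell>0$. Suppose that $\|\nabla f(y)-\nabla f(x)\|<(1-\beta)s$ for all $y\in[x,x+d]$ with $\|y-x\|<\ell$. Then $\delta\ge\alpha\beta s\ell$.*

**Proof.** Put $q(t)=f(x+td/T)$. Then $q'(t)<-\beta s$ for every $t\in[0,T]$ with $t<\ell$. By (3), $q'(T)\ge-\beta s$, so $T\ge\ell$. Both $sT$ and $\omega$ are therefore at least $\beta s\ell$, and (2) gives the claim. □

**Lemma 3** *Let $r\ge2$ and $q\in C^r[0,L]$. If $|q^{(r)}(t)-q^{(r)}(0)|\le\varepsilon$ on $[0,L]$, then*

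$$L|q'(0)|\le r^2\big(\max q-\min q+\varepsilon L^r\big).$$

**Proof.** Let $P$ be the Taylor polynomial of $q$ of order $r$ at $0$. On $[0,L]$ we have $|q-P|\le\varepsilon L^r/r!\le\varepsilon L^r/2$. Hence

$$\max P-\min P\le\max q-\min q+\varepsilon L^r .$$

Markov's inequality [5] states that $\max|Q'|\le(2r^2/L)\max|Q|$ on $[0,L]$ for every polynomial $Q$ of degree at most $r$. Apply it to $Q=P-\frac12(\max P+\min P)$, and use $Q'(0)=q'(0)$. □

The Taylor remainder may be large over a whole step. We therefore apply Lemma 3 to a short initial piece, and then show that this piece is the whole step.

**Lemma 4** *Let $f$ be $C^r$ near $x^*$, $r\ge2$, with Łojasiewicz exponent $\theta\le1-1/r$ at $x^*$. Let $0<\alpha'<\alpha/r^2$. There is $R>0$ such that every admissible step with $\|x-x^*\|<R$ and $f(x+d)\ge f(x^*)$ satisfies*

$$\delta\ge\alpha'sT.\tag{5}$$

**Proof.** Put

$$\kappa=\rho c,\qquad B=(2/\alpha')^{r-1}\kappa^{-r},\qquad \varepsilon=\frac{1-r^2\alpha'/\alpha}{r^2B}>0 .$$

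Choose $R_0$ so that, on the ball of radius $2R_0$ about $x^*$, the function is $C^r$, inequality (4) holds, $|f-f(x^*)|\le1$, and any two values of $f^{(r)}$ differ in norm by at most $\varepsilon$. Then choose $R\le R_0$ so that

$$\frac{2|f(x)-f(x^*)|^{1/r}}{\alpha'\kappa}\le R_0\qquad\text{for }\|x-x^*\|<R .$$

If $sT\le\omega$, then (5) follows from (2). Assume instead that $\omega<sT$, so that $\omega\le\delta/\alpha$. Let $e=f(x)-f(x^*)$. Then $0<\delta\le e\le1$, and (1) and (4) give

$$s\ge\kappa e^\theta\ge\kappa e^{1-1/r}.\tag{6}$$

Define

$$L=\min\Big\{T,\ \frac{2e}{\alpha's}\Big\}.$$

By (6), $e/s\le e^{1/r}/\kappa$ and $(e/s)^{r-1}\le s/\kappa^r$. Consequently

$$L\le R_0,\qquad L^{r-1}\le Bs .$$

The first inequality allows us to apply Lemma 3 to $q(t)=f(x+td/T)$ on $[0,L]$. With the second we obtain

$$sL\le r^2\omega+r^2\varepsilon L^r\le\frac{r^2\delta}{\alpha}+\Big(1-\frac{r^2\alpha'}{\alpha}\Big)sL .$$

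This says that $\alpha'sL\le\delta$. Since $\delta\le e$, it follows that $L\le e/(\alpha's)<2e/(\alpha's)$. Therefore $L=T$, and (5) holds. □

We can now prove the main result. It does not require $X$ to be complete or $f$ to be bounded below.

**Theorem 2** *Let $X$ be a normed space and $f\in C^1(X)$. Let $x^*$ be an accumulation point of an infinite sequence $\{x_n\}$ generated by an admissible algorithm.*

*a) The point $x^*$ is stationary.*

*b) Suppose also that $f$ is $C^r$ near $x^*$, $r\ge2$, with Łojasiewicz exponent $\theta\le1-1/r$ at $x^*$. Then*

$$\sum_n\|x_{n+1}-x_n\|<\infty,\qquad x_n\to x^*.$$

*For each $\alpha'<\alpha/r^2$, all but finitely many steps satisfy the Armijo condition (5). The convergence is R-linear if $\theta=1/2$. If $\theta>1/2$, then*

$$\|x_n-x^*\|=O\big(n^{-(1-\theta)/(2\theta-1)}\big).$$

**Proof.** The values $f(x_n)$ decrease strictly and have $f(x^*)$ as an accumulation point. Hence $e_n=f(x_n)-f(x^*)$ is positive and tends to $0$, and so does $\delta_n=e_n-e_{n+1}$.

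a) Suppose that $G=\|\nabla f(x^*)\|>0$. Choose $\ell>0$ so that, on the ball of radius $2\ell$ about $x^*$, we have $\|\nabla f\|\ge G/2$ and any two gradients differ by less than $(1-\beta)\rho G/2$. Whenever $\|x_n-x^*\|<\ell$, Lemma 2 gives $\delta_n\ge\alpha\beta\rho G\ell/2$. This happens infinitely often, which contradicts $\delta_n\to0$.

b) Fix $\alpha'\in(0,\alpha/r^2)$, and take $R$ and $\kappa$ from Lemma 4 and its proof. If $\|x_n-x^*\|<R$, then (1), (4), (5) and the concavity of $t^{1-\theta}$ give

$$T_n\le\frac{e_n-e_{n+1}}{\alpha'\kappa e_n^\theta}\le M\big(e_n^{1-\theta}-e_{n+1}^{1-\theta}\big),\qquad M=\frac1{(1-\theta)\alpha'\kappa}.\tag{7}$$

Choose $n_0$ with $\|x_{n_0}-x^*\|+Me_{n_0}^{1-\theta}<R$. Summing (7) shows by induction that $\|x_n-x^*\|<R$ for all $n\ge n_0$. Thus (5) and (7) hold for all these $n$, and $\sum T_n<\infty$. The sequence is Cauchy and accumulates at $x^*$, so it converges to $x^*$. Moreover,

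$$\|x_n-x^*\|\le Me_n^{1-\theta},\qquad n\ge n_0.\tag{8}$$

Since $r\ge2$, the gradient has a Lipschitz constant $\Lambda>0$ on a ball about $x^*$. For large $n$, Lemma 2 with $\ell=(1-\beta)s_n/\Lambda$ gives

$$e_n-e_{n+1}\ge be_n^{2\theta},\qquad b=\alpha\beta(1-\beta)\kappa^2/\Lambda .$$

If $\theta=1/2$, then $e_n$ decreases geometrically. If $\theta>1/2$, the convexity of $t^{1-2\theta}$ gives $e_{n+1}^{1-2\theta}-e_n^{1-2\theta}\ge(2\theta-1)b$, so $e_n=O(n^{-1/(2\theta-1)})$. The rates follow from (8). □

**Corollary 1** *Let $X$ be finite dimensional and $f$ real analytic. An infinite sequence generated by an admissible algorithm either satisfies $\|x_n\|\to\infty$, or has finite length and converges to a stationary point.*

**Proof.** If $\|x_n\|\not\to\infty$, there is an accumulation point, which is stationary by Theorem 2a). Take $\theta$ from Theorem 1 and apply Theorem 2b) with any integer $r\ge1/(1-\theta)$. □

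The corollary applies to steepest descent with Curry's step and to the multidirectional search of Lemma 1 iii). With the $\ell_1$ norm, it also applies to Gauss–Southwell coordinate descent with Curry's step.

The next theorem shows that the relation between $r$ and $\theta$ cannot be improved.

**Theorem 3** *Let $r\ge2$ be an integer and $1-1/r<\theta<1$. There is a convex, coercive, semialgebraic $C^r$ function on the Euclidean plane with the following properties:*

*i) it has Łojasiewicz exponent $\theta$ at every stationary point;*

*ii) from each point of a nonempty open set, steepest descent with exact line search is uniquely defined and has four accumulation points.*

*For $\theta=1-1/r$ the same holds with a $C^{r-1}$ function whose derivative of order $r-1$ is locally Lipschitz.*

**Proof.** If $\theta>1-1/r$, choose a rational $\nu$ with $r<\nu\le1/(1-\theta)$. If $\theta=1-1/r$, take $\nu=r$. On $(-3,3)^2$ define

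$$g(x,y)=\frac{(y-1)_+^\nu}{(3+x)^{\nu-1}}+\frac{(x-1)_+^\nu}{(3-y)^{\nu-1}}+\frac{(-y-1)_+^\nu}{(3-x)^{\nu-1}}+\frac{(-x-1)_+^\nu}{(3+y)^{\nu-1}} .$$

Each term is the convex function $(a,b)\mapsto b\,(a/b)_+^\nu$, $b>0$, composed with an affine map. So $g$ is convex. It is also semialgebraic, has the stated smoothness, and is invariant under the rotation $\Pi(x,y)=(y,-x)$.

We first extend it to the plane. Put

$$Q(x,y)=A\big[(|x|-\tfrac32)_+^{r+1}+(|y|-\tfrac32)_+^{r+1}\big]-1,$$

with $A$ so large that $Q\ge g+1$ at all $z=(x,y)$ with $2\le\|z\|_\infty\le\frac52$. Let $\chi$ be the convolution of $|t|$ with the probability density proportional to $(1-t^2)_+^r$. It is convex, $C^r$ and piecewise polynomial, with $|\chi'|\le1$ and $\chi(t)=|t|$ for $|t|\ge1$. Hence $\frac12(a+b+\chi(a-b))$ is convex, is nondecreasing in $a$ and $b$, and equals $\max\{a,b\}$ when $|a-b|\ge1$. Define

$$f=\tfrac12\big(g+Q+\chi(g-Q)\big)\ \text{ for }\|z\|_\infty<\tfrac52,\qquad f=Q\ \text{ for }\|z\|_\infty>2 .$$

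The two formulas agree where both apply. The function $f$ is locally convex, hence convex. It is coercive, semialgebraic, $\Pi$-invariant and as smooth as required. On $[-\frac32,\frac32]^2$ it equals $g$.

i) The function vanishes on $S=[-1,1]^2$, and near $S$ it satisfies $f\ge c_0\operatorname{dist}(\cdot,S)^\nu$ with $c_0>0$. So $S$ is its set of stationary points. Near $S$, convexity gives

$$f(z)\le\|\nabla f(z)\|\operatorname{dist}(z,S)\le\|\nabla f(z)\|\,(f(z)/c_0)^{1/\nu}.$$

This is (4) with exponent $1-1/\nu\le\theta$.

ii) Let $0<\eta<\frac12$. For $1\le x\le\frac32$, the restriction of $f$ to the line $y=1+\eta$ is

$$q(x)=\eta^\nu(3+x)^{1-\nu}+(x-1)^\nu(2-\eta)^{1-\nu}.$$

This function is strictly convex, $q'(1)<0$, and

$$q'(1+\eta)=\nu\Big(\frac{\eta}{2-\eta}\Big)^{\nu-1}-(\nu-1)\Big(\frac{\eta}{4+\eta}\Big)^{\nu}>0 .$$

By convexity, $f$ has a unique minimizer $(1+\eta',1+\eta)$ on the whole line, and $0<\eta'<\eta$. This point is outside $S$, so its gradient is nonzero and vertical. The next search line is therefore $x=1+\eta'$, which is the image under $\Pi$ of the line $y=1+\eta'$.

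Start from any $z_0=(a,1+\eta_0)$ with $a<-2$ and $0<\eta_0<\frac12$. Near this point $f=Q$, so the gradient is nonzero and horizontal. By induction and symmetry,

$$z_{n+1}=\Pi^n(1+\eta_{n+1},1+\eta_n),\qquad \eta_0>\eta_1>\dots>0 .$$

All steps are exact with $\rho=1$, so the accumulation points lie in $S$ by Theorem 2a). Hence $\eta_n\to0$, and the accumulation points are the four corners of $S$. □

The exact search of [10, Theorem 2] minimizes $f$ on the whole affine space $x+Y$, where $Y$ contains a direction satisfying (1). Lemma 1 iii) adds two restrictions: the step itself satisfies (1), and it does not rise above $f(x)$. Neither can be dropped, even for polynomials.

**Proposition 1** *The unrestricted exact search can generate a bounded divergent sequence in each of the following cases:*

*a) $f$ is a convex quadratic, $\dim Y=2$, and each search has a unique minimizer;*

*b) $f$ is a coercive polynomial on the plane, and $Y$ is spanned by the gradient.*

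**Proof.** a) On the real Euclidean space $\mathbb C\times\mathbb R^2$ take $f(w,a,b)=|w|^2+a^2$. Put $w_n=((1+i)/2)^n$ and $x_n=(w_n,0,(-1)^n)$. Let $Y_n$ be spanned by

$$x_{n+1}-x_n\qquad\text{and}\qquad v_n=(w_{n+1}-w_n,\ |w_{n+1}|,\ 0).$$

We have $\|v_n\|=|w_n|$ and $\langle\nabla f(x_n),v_n\rangle=-|w_n|^2$, so $v_n$ satisfies (1) with $\rho=1/2$. Since $w_{n+1}-w_n=iw_{n+1}$, the gradient at $x_{n+1}$ is orthogonal to $Y_n$. The form $f$ is positive definite on $Y_n$. Thus $x_{n+1}$ is the unique minimizer on $x_n+Y_n$.

b) Write $a=x^2-1$ and $b=y^2-1$, and take

$$f=\big(1+(x+y)^2\big)a^2+\big(1+(x-y)^2\big)b^2-ab\ \ge\ \tfrac12(a^2+b^2).$$

This polynomial is $\Pi$-invariant, and the four points $(\pm1,\pm1)$ are nondegenerate minima. Consider the line $y=1+\eta$ for small $\eta>0$. Since $f(1,y)=O(b^2)$, each minimizer on the line has $a=O(b)$. In that range,

$$f=5(a-b/10)^2+\tfrac{19}{20}b^2+O(b^3)\quad\text{near }x=1,$$

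$$f=(a-b/2)^2+\tfrac{19}{4}b^2+O(b^3)\quad\text{near }x=-1 .$$

So every minimizer has the form $(1+\eta',1+\eta)$ with $\eta'=\eta/10+o(\eta)$. Its gradient is vertical, and it is nonzero because $(1,1)$ is an isolated stationary point. Starting from such a point, the induction in Theorem 3 gives a sequence that accumulates at all four minima. □

## 3 APPLICATION TO CONTROL-AFFINE PROBLEMS

### 3.1 The Problem and its Discretization

For $u\in L_2=L_2([0,1],\mathbb R^m)$, consider

$$\begin{aligned}\min\ &J(u)=\varphi(x(1))+\int_0^1g(x(t))\,dt+\frac\mu2\|u\|^2,\\ &\dot x=F(x,u)=F_0(x)+\sum_{i=1}^mu^iF_i(x),\qquad x(0)=\hat x\in\mathbb R^k .\end{aligned}\tag{9}$$

Throughout this section we assume:

**(H)** $\mu>0$; the functions $\varphi$ and $g$ are real analytic and bounded below; the fields $F_i$ are real analytic and satisfy $|F_i(x)|\le C(1+|x|)$.

The state then exists on $[0,1]$ for every $u\in L_2$. The usual adjoint formula is

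$$\nabla J(u)=\mu u+K(u),\qquad K(u)^i(t)=\psi(t)\cdot F_i(x(t)),\tag{10}$$

where $-\dot\psi=F_x(x,u)^{\mathrm T}\psi+\nabla g(x)$ and $\psi(1)=\nabla\varphi(x(1))$.

**Lemma 5** *The functional $J$ is real analytic on $L_2$, and $\nabla J$ is Lipschitz on bounded sets. The map $K$ sends bounded sets to relatively compact sets. At every stationary point, $J$ has a Łojasiewicz exponent $\theta<1$.*

**Proof.** Let $u$ range over a ball of $L_2$. By Gronwall's inequality, $x$ and $\psi$ are uniformly bounded and are Lipschitz functions of $u$ in the supremum norm. This gives the Lipschitz property. Also $|\dot x|+|\dot\psi|\le C(1+|u|)$, so $K(u)$ is bounded in $H^1$. The embedding of $H^1$ in $L_2$ is compact.

Superposition with a real analytic function is analytic on $\mathcal C=C([0,1],\mathbb R^k)$, because each element of $\mathcal C$ has compact range. Hence

$$(x,u)\mapsto x-\hat x-\int_0^{\cdot}F(x,u)\,dt$$

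is analytic from $\mathcal C\times L_2$ to $\mathcal C$. Its derivative in $x$ is invertible, since linear differential equations with integrable coefficients are uniquely solvable. By the analytic implicit function theorem [7], $x$ depends analytically on $u$, and so does $J$.

The derivative of a compact differentiable map is compact [7]. The Hessian $\mu I+K'(u)$ is therefore Fredholm, and Theorem 1 applies. □

Let $h=1/N$. Let $V_N\subset L_2$ consist of the controls with a constant value $u_j$ on each interval $[jh,(j+1)h)$. Euler's scheme gives

$$J_N(u)=\varphi(x_N)+h\sum_{j<N}g(x_j)+\frac\mu2\|u\|^2,\qquad x_{j+1}=x_j+hF(x_j,u_j),\quad x_0=\hat x .$$

We take gradients on $V_N$ with respect to the $L_2$ inner product. On the $j$-th interval,

$$\nabla J_N(u)^i=\mu u_j^i+\psi_{j+1}\cdot F_i(x_j),\tag{11}$$

where $\psi_j=\psi_{j+1}+hF_x(x_j,u_j)^{\mathrm T}\psi_{j+1}+h\nabla g(x_j)$ and $\psi_N=\nabla\varphi(x_N)$.

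**Lemma 6** *For each $R$ there is $C_R$ such that, for all $N$ and all $u\in V_N$ with $\|u\|\le R$,*

$$|J_N(u)-J(u)|+\|\nabla J_N(u)-\nabla J(u)\|\le C_RN^{-1/2}.$$

**Proof.** Put $a_j=h(1+|u_j|)$. Then $\sum a_j\le1+R$ and $\max a_j\le(1+R)h^{1/2}$. Below, $C$ depends only on $R$ and the data.

The inequality $1+|x_{j+1}|\le(1+Ca_j)(1+|x_j|)$ bounds the discrete states. The same argument, run backwards, bounds the $\psi_j$. On the $j$-th interval, $x$ and $\psi$ vary by at most $Ca_j$. The errors $E_j=|x(jh)-x_j|$ and $G_j=|\psi(jh)-\psi_j|$ therefore satisfy

$$E_{j+1}\le(1+Ca_j)E_j+Ca_j^2,\qquad E_0=0,$$

$$G_j\le(1+Ca_j)G_{j+1}+Ca_j(a_j+E_j),\qquad G_N\le CE_N .$$

Hence all $E_j$ and $G_j$ are at most $Ch^{1/2}$. The claim follows by comparing the two costs, and (10) with (11). □

### 3.2 Relations between Discrete and Continuous Steps

Fix $\rho,\alpha,\beta$ as in Definition 1, and put $\tau_N=N^{-1/4}$.

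**Lemma 7** *Fix $R$ and let $N$ be large enough. Suppose that $u,u+d\in V_N$ have norm at most $R$, that $\|\nabla J_N(u)\|\ge\tau_N$, and that $d$ is admissible for $J_N$ at $u$, with decrease $\delta_N$.*

*a) If $\delta_N\ge\tau_N$, then $d$ is admissible for $J$ with constants $\rho/2$, $\alpha/2$, $(1+\beta)/2$.*

*b) If $\delta_N<\tau_N$, then $\|\nabla J(u)\|\le C\tau_N^{1/2}$.*

*The constant $C$ and the lower bound on $N$ do not depend on $u$ or $d$.*

**Proof.** Let $s_N,\omega_N$ refer to $J_N$, and let $s,\delta,\omega$ refer to $J$. Put $E=C_R\tau_N^2$. We have $T\le2R$ and $s_N\ge\rho\tau_N$. By Lemma 6,

$$|s-s_N|\le E,\qquad|\delta-\delta_N|\le2E,\qquad|\omega-\omega_N|\le2E .$$

a) The ratios $s/s_N$, $\delta/\delta_N$ and $\|\nabla J(u)\|/\|\nabla J_N(u)\|$ are all $1+O(\tau_N)$. This gives (1) with $\rho/2$. Conditions (2) and (3) follow from

$$\min\{sT,\omega\}\le\delta_N/\alpha+(2R+2)E=(1+O(\tau_N))\,\delta/\alpha,$$

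$$\langle\nabla J(u+d),d\rangle\ge-(\beta s_N+E)T=-(\beta+O(\tau_N))\,sT .$$

b) Let $\Lambda>0$ be a Lipschitz constant of $\nabla J$ on the ball of radius $R$. For $v\in[u,u+d]$,

$$\|\nabla J_N(v)-\nabla J_N(u)\|\le\Lambda\|v-u\|+2E .$$

For large $N$ we have $2E\le(1-\beta)s_N/2$. Apply Lemma 2 to $J_N$ with $\ell=(1-\beta)s_N/(2\Lambda)$. It gives

$$\tau_N>\delta_N\ge\alpha\beta(1-\beta)s_N^2/(2\Lambda).$$

The claim follows because $\|\nabla J(u)\|\le s_N/\rho+E$. □

### 3.3 Algorithm and Convergence Result

**Discrete algorithm** *for the problem* (9):

0) Choose $N$ and $\hat u\in V_N$. Put $u=\hat u$.

1) If $\|\nabla J_N(u)\|<\tau_N$, go to step 3). Otherwise find a step $d\in V_N$ that is admissible for $J_N$ at $u$.

2) If $J_N(u)-J_N(u+d)\ge\tau_N$, replace $u$ by $u+d$ and go to step 1). Otherwise go to step 3).

3) Replace $N$ by $2N$. If now $J_N(u)>J_N(\hat u)+1$, reset $u$ to $\hat u$. Go to step 1).

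Step 1) may use an exact or a Wolfe search with any number of directions. It can always be carried out: $J_N$ is coercive, so Curry's step along $-\nabla J_N(u)$ exists.

**Theorem 4** *Assume (H), and let $\{u^{(l)}\}$ be the successive values of $u$ in the algorithm. If this sequence is finite, its last element is stationary for $J$. If it is infinite, it has finite length in $L_2$ and converges to a stationary point $u^*$ of $J$, with $\|u^{(l)}-u^*\|=O(l^{-\gamma})$ for some $\gamma>0$.*

**Proof.** At step 1) we always have $J_N(u)\le J_N(\hat u)+1$, and the right side is bounded in $N$ by Lemma 6. By (H), all controls and trial points lie in a fixed ball of some radius $R$. Each $J_N$ is bounded below, so only finitely many steps are accepted on each mesh. Thus $N\to\infty$.

There are only finitely many resets. Indeed, just after a reset on mesh $N'$, the difference $J_N(u)-J_N(\hat u)$ is zero. Accepted steps decrease it, and passing from $N$ to $2N$ increases it by at most $4C_RN^{-1/2}$. So it never again exceeds

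$$4C_R(N')^{-1/2}\sum_{i\ge0}2^{-i/2},$$

which is less than $1$ for large $N'$.

Let $v_N$ be the control with which the algorithm leaves mesh $N$. Lemmas 6 and 7b) give $\nabla J(v_N)\to0$. This proves the claim for a finite sequence.

Suppose the sequence is infinite. Since $\mu v_N=\nabla J(v_N)-K(v_N)$, Lemma 5 shows that $\{v_N\}$ has a convergent subsequence. Its limit $u^*$ is a stationary accumulation point of $\{u^{(l)}\}$. By Lemma 7a), all steps from some index on are admissible for $J$ with fixed constants. By Lemma 5, $J$ is $C^\infty$ and has a Łojasiewicz exponent $\theta<1$ at $u^*$. Theorem 2b), with $r\ge1/(1-\theta)$, completes the proof. □

### 3.4 Final Remarks

1) The angle condition can be relaxed. Replace $\rho$ in (1) by $\rho\min\{1,\|\nabla f(x)\|^\sigma\}$, with $\sigma\ge0$. This factor is bounded below near a nonstationary point, so Theorem 2a) is unchanged. Near $x^*$ we get $s\ge\kappa e^{\theta(1+\sigma)}$ for some $\kappa>0$, and only this consequence of (1) and (4) enters Lemma 4 and Theorem 2b). Both therefore hold with $\theta(1+\sigma)$ in place of $\theta$.

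2) The limits in Theorems 2 and 4 are stationary points. They need not be isolated, and we do not claim that they are local minima.

3) Theorem 4 uses $\mu>0$ for compactness and the Fredholm property, and it uses the affine dependence on $u$ for smoothness in $L_2$. We have not proved it for the general control problem of [10].
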